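# Exact limits for separating group-specific from common variation in a latent Gaussian factor model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Studies of several groups of subjects often split each group's covariance matrix into a common part and a low-rank group-specific part. We determine how well the group-specific part can be estimated when the common part is unknown and has arbitrary eigenvectors. We assume Gaussian latent variables, a dimension proportional to the sample sizes, a common covariance with eigenvalues bounded away from zero and infinity, and a fixed number of factors with isotropic Gaussian loadings. In the worst case over the common eigenvectors, a factor can be estimated better than by chance if and only if an explicit $\chi^2$ divergence exceeds the ratio of its group's size to that of all other groups. We also find the exact minimax squared error. A polynomial-time spectral algorithm comes arbitrarily close to this error without knowing the common covariance, the ranks, or the factor strengths, even when the dimension exceeds the total sample size. The lower bound applies to observed variables of all types. For continuous variables with unknown margins and standardized latent scales, a rank-based version matches it. Joint analysis can lower the recovery threshold of group-by-group analysis by an arbitrarily large factor.

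**KEYWORDS**

Gaussian copula, minimax estimation, phase transition, spiked covariance model, variation decomposition

## 1 | INTRODUCTION

When the same molecular variables are measured in several groups of patients, much of their dependence is shared by all groups. The scientific interest lies in the small part that is not. Liu *et al.* (2022) formalized this problem for a study of genital tract infection. They modeled mixed variables as monotone functions of latent Gaussian variables, whose correlation matrix in group $g$ is $\Sigma_g+\Sigma_U$, with $\Sigma_g$ of low rank and $\Sigma_U$ sparse and common to all groups. Their simulations favored a joint decomposition over separate ones. This leaves three questions. How weak can a group-specific factor be and still be found? How accurately can $\Sigma_g$ be estimated? How much do the other groups contribute? These questions matter most when $\Sigma_U$ is not sparse, because it then cannot be estimated consistently in high dimensions.

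Several methods use a second sample to remove common variation. Abid *et al.* (2018) took eigenvectors of a weighted difference of covariance matrices. De Vito *et al.* (2019) and Yoon *et al.* (2026) fitted models with shared and specific factors. Nadakuditi and Silverstein (2010) whitened one sample by a noise-only sample and located the phase transition of the resulting $F$-matrix, and Johnstone and Onatski (2020) studied the corresponding eigenvalue tests. The closest work on estimation is Gavish *et al.* (2022), who found the best singular value shrinkage after such whitening. Their method needs more noise-only subjects than variables, and it is optimal within a prescribed family of estimators.

Limits over all estimators are available when the noise covariance is known (Miolane, 2017; Zhang and Mondelli, 2024). For a single sample with rotationally invariant noise, Benaych-Georges and Nadakuditi (2012) analyzed principal component analysis (PCA). Barbier *et al.* (2024) and Chen *et al.* (2026) predicted optimal errors by the nonrigorous replica method, and Dudeja *et al.* (2024) and Chen *et al.* (2025) analyzed message passing algorithms. We borrow two ideas from this literature: describing a signal by its spectral measure, and applying a nonlinear function to the data matrix. These works do not treat several groups with an unknown common covariance.

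We answer the three questions in the Gaussian factor model of Section 2. To our knowledge, this is the first exact threshold and error, over all estimators, for group-specific factors under an unknown common covariance. Our estimator applies a function to the Gram matrix of *all* subjects and then takes eigenvectors of *one group's* block. The main difficulty in proving its optimality is that the likelihood is an integral over the unknown eigenvectors of $\Sigma_U$. Its logarithm is of order $p^2$ in dimension $p$, whereas a factor changes it only by order $p$. We control this change by convexity, without evaluating the integral.

Section 2 gives the model, the limits, and the algorithm. Section 3 compares joint and separate analyses, and Section 4 discusses the scope of the results. All proofs are in the Supporting Information.

## 2 | METHODOLOGY

There are $G\ge2$ groups of sizes $n_1,\dots,n_G$, with total size $N$. Subject $i$ of group $g$ has a latent vector $Z_i\in\mathbb R^p$ and observed variables $X_{ij}$ given by

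$$Z_i=\Lambda_gF_i+U_i,\qquad X_{ij}=h_{gj}(Z_{ij}).\tag{1}$$

Here $F_i\sim N(0,I_{r_g})$ and $U_i\sim N(0,\Sigma_U)$ are all independent. The nonrandom nondecreasing functions $h_{gj}$ can produce continuous, binary, ordinal, or truncated variables. The target is $\Sigma_g=\Lambda_g\Lambda_g^T$. We assume the following.

- **(C1)** $N/p\to y\in(0,\infty)$ and $n_g/N\to\pi_g\in(0,1)$. The number of groups and the ranks are fixed.
- **(C2)** $\Sigma_U=O\Sigma_0O^T$ with $O$ orthogonal. The eigenvalues of the deterministic matrix $\Sigma_0$ lie in $[a,1/a]$ for a fixed $a>0$, and their empirical distribution converges to $H$.
- **(C3)** The columns $\lambda_k$ of $\Lambda_1,\dots,\Lambda_G$ are independent of each other and of all $F_i,U_i$, and $\lambda_k\sim N(0,\theta_kI_p/p)$ for fixed $\theta_k>0$.

Write $k\in g$ if factor $k$ belongs to group $g$. Its *score vector* in $\mathbb R^N$ lists its values in that group and is zero elsewhere. Let $Y$ be the $N\times p$ matrix with rows $Z_i^T/\sqrt p$, and put $K=YY^T$ and $W=Y^TY$.

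### 2.1 | Recovery threshold and limits of accuracy

The eigenvalue distributions of $K$ and $W$ converge to laws $\mu$ and $\underline\mu$ (Silverstein and Bai, 1995). For $\operatorname{Im}z>0$, their Stieltjes transforms $m(z)=\int(x-z)^{-1}d\mu(x)$ and $\underline m(z)$ satisfy

$$z=-\frac1m+\int\frac{t\,dH(t)}{1+ytm},\qquad \underline m=ym-\frac{1-y}{z}.\tag{2}$$

Put $D=zm\underline m$.

**Proposition 1.** *For every $\rho>0$, the following hold.*

*(a) The functions $m/(1-\rho D)$ and $-\rho D/(1-\rho D)$ are the Stieltjes transforms of a probability measure $\nu$ and of a positive measure $\kappa$ of mass $\rho$, respectively.*

*(b) There are bounded nonnegative functions $f,\gamma$ with $d\mu=f\,d\nu$ and $d\kappa=\gamma(x)\,x\,d\nu$.*

*(c) $\chi=\int f^{-1}d\nu$ lies in $(1,\infty]$. For $1/\chi<\tau<1$, there is a unique $s>0$ with*

$$\int\frac{d\nu}{f+s}=\frac1{\tau+s}.\tag{3}$$

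For a factor $k\in g$, take $\rho=\rho_k=\theta_k\pi_gy$ and $\tau=1-\pi_g$. If $\tau\chi>1$, define

$$q_k=\frac{s}{\tau+s},\qquad \tilde q_k=\frac1\rho\int x\,\gamma(x)^2\,\frac{s}{f(x)+s}\,d\nu(x).\tag{4}$$

Both are then positive. If $\tau\chi\le1$, set $q_k=\tilde q_k=0$. Finally, let

$$\mathcal R_g=\sum_{k\in g}\theta_k^2\,(1-\tilde q_k^{\,2}).$$

**Theorem 1.** *Assume (C1)–(C3), and let $O$ be uniformly distributed, independently of the other randomness. Allow estimators to use the latent vectors and to know $\Sigma_0$, the ranks, and the strengths.*

*(a) The squared cosine between $\lambda_k$ and any estimated subspace of bounded dimension is at most $\tilde q_k+o_P(1)$. For the score vector, the corresponding bound is $q_k+o_P(1)$.*

*(b) Every estimator satisfies $\|\widehat\Sigma-\Sigma_g\|_F^2\ge\mathcal R_g-o_P(1)$.*

The bounds apply in particular to estimators based on observed variables of any type.

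The measure $\mu$ describes how a random direction is spread over the spectrum of $K$, and $\nu$ does the same for the score vector. Since $\chi-1$ is Pearson's divergence $\chi^2(\nu\,\|\,\mu)$, the condition $\tau\chi>1$ reads

$$\boxed{\ \chi^2(\nu\,\|\,\mu)>\lim\frac{n_g}{N-n_g}\ }\tag{5}$$

### 2.2 | Estimation of the group-specific variation

For $\eta>0$ and $z=x+i\eta$, define smoothed versions of $f$ and $\gamma$ by

$$f_\eta(x)=\frac{|1-\rho D|^2\operatorname{Im}m}{\operatorname{Im}m+\rho y|m|^2\operatorname{Im}(zm)},\qquad
\gamma_\eta(x)=\frac{-\rho\operatorname{Im}D}{\operatorname{Im}(zm)+\rho|zm|^2\operatorname{Im}\underline m}.\tag{6}$$

Their estimates $\hat f,\hat\gamma$ replace $y$ by $N/p$, and $m,\underline m$ by the normalized traces of $(K-z)^{-1}$ and $(W-z)^{-1}$. We first suppose that the $Z_i$ are observed.

**ALGORITHM 1** Joint spectral estimation of $\Sigma_g$

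**Input:** The data, the group labels, and $\eta\in(0,1)$.

1. Choose a group $g'\ne g$. Set aside $\lceil N^{7/8}\rceil$ subjects from each of $g$ and $g'$. Let $\Delta$ be the sample second moment matrix of the first set minus that of the second.
2. Form $Y$ and $K$ from all remaining subjects.
3. For each $\rho\in\{\eta,2\eta,\dots,\lceil\eta^{-2}\rceil\eta\}$, take the block of $\hat f(K)$ indexed by group $g$. Compute eigenvectors $e$ for its $\lceil1/\eta\rceil$ smallest eigenvalues, extend them by zeros, and form $Y^T\hat\gamma(K)e$.
4. Let $\mathcal U$ be the span of all vectors $e$, and $\mathcal V$ the span of all vectors $Y^T\hat\gamma(K)e$. Let $P$ be the projection on $\mathcal V$.

**Output:** $\widehat\Sigma_g=(P\Delta P)_+$, obtained by setting the negative eigenvalues to zero.

**Theorem 2.** *Assume (C1)–(C3). For every $\varepsilon>0$ and every sufficiently small fixed $\eta$, the following hold with probability tending to one, uniformly in $O$.*

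*(a) For each $k\in g$, the squared cosine between $\lambda_k$ and $\mathcal V$ is at least $\tilde q_k-\varepsilon$. That between the score vector and $\mathcal U$ is at least $q_k-\varepsilon$.*

*(b) $\|\widehat\Sigma_g-\Sigma_g\|_F^2\le\mathcal R_g+\varepsilon$.*

Thus (5) is the exact threshold, and $\mathcal R_g$ is the limiting minimax loss in probability over $O$. No group needs to be free of factors.

### 2.3 | Rank-based estimator

Step 1 divides the subjects into batches: the two sets put aside, and the remainder of each group. In a batch of size $n$, replace each $X_{ij}$ by the expected standard normal order statistic corresponding to its rank in column $j$. Then multiply on the left by an $(n-1)\times n$ matrix whose rows are orthonormal contrasts. Use the resulting rows as the data of that batch. Normal scores are a standard device for Gaussian copulas; see Liu *et al.* (2009) and, for spectral questions, Karamikabir and Arashi (2026).

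**Theorem 3.** *Assume (C1)–(C3), that every $h_{gj}$ is strictly increasing, and that $\max_j|(\Sigma_U)_{jj}-1|\to0$. For every $\varepsilon>0$ and every sufficiently small fixed $\eta$, the rank-based estimator satisfies $\|\widehat\Sigma_g-\Sigma_g\|_F^2\le\mathcal R_g+\varepsilon$ with probability tending to one.*

The diagonal condition fixes the latent scale, which ranks cannot identify. When $\int t\,dH=1$, it holds in probability for the uniform $O$ of Theorem 1. Unknown continuous margins therefore cost nothing in the limit, even if they differ between groups.

## 3 | COMPARISON OF JOINT AND SEPARATE ANALYSES

Suppose first that $\Sigma_U=I$. A direct calculation gives

$$f(x)=\frac{(y+\rho)(1+\rho)-\rho x}{y(1+\rho)},\qquad\gamma(x)=\frac{\rho}{1+\rho}.$$

Because $f$ is affine, Step 3 amounts in the limit to PCA of group $g$. Condition (5) becomes the classical $\theta_k^2>\lim p/n_g$ (Baik *et al.*, 2005; Paul, 2007), and the other groups add nothing. The situation is different when the common variation has a dispersed spectrum.

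**Proposition 2.** *Assume (C1)–(C3), and let $k\in g$.*

*(a) Condition (5) holds whenever*

$$\theta_k^2>\lim\Big(\frac p{n_g}+\frac p{N-n_g}\Big)\int t^2\,dH(t).$$

*(b) Suppose that $M_H=\sup_{\operatorname{Im}z>0}|\int(t-z)^{-1}dH(t)|$ is finite, that $\theta_k<1/M_H$, and that $O$ is uniform. Then every unit vector $e$ computed from group $g$ alone satisfies $e^T\lambda_k\to0$ in probability, whatever the limit of $n_g/p$.*

For example, let $H$ be the semicircle law on $[1/2,3/2]$, so that $M_H=4$, and take two groups of size $n$. A separate analysis fails for every $\theta_k<1/4$, however large the fixed ratio $n/p$ is. The joint analysis succeeds once $\theta_k^2>17p/(8n)$. The ratio of the two thresholds is therefore unbounded.

## 4 | DISCUSSION

We have found the threshold and the smallest error for estimating group-specific variation under an unknown common covariance. Both depend on one comparison, between the spectral position of a factor's scores and that of a random direction.

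The results have three main restrictions. First, for binary, ordinal, and truncated variables we prove only the lower bound, which need not be attainable for them. Second, the lower bound is a worst case over the eigenvectors of $\Sigma_U$, so prior knowledge such as sparsity may permit better estimation. Third, the loadings are isotropic and the ranks are fixed. Loadings aligned with the spectrum of $\Sigma_U$, and a finite-sample choice of $\eta$, require further work.

## REFERENCES

Abid, A., Zhang, M.J., Bagaria, V.K. and Zou, J. (2018) Exploring patterns enriched in a dataset with contrastive principal component analysis. *Nature Communications*, 9, 2134.

Baik, J., Ben Arous, G. and Péché, S. (2005) Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability*, 33, 1643–1697.

Barbier, J., Camilli, F., Mondelli, M. and Xu, Y. (2024) Information limits and Thouless–Anderson–Palmer equations for spiked matrix models with structured noise. *arXiv:2405.20993*.

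Benaych-Georges, F. and Nadakuditi, R.R. (2012) The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis*, 111, 120–135.

Bobkov, S. and Ledoux, M. (2019) One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the American Mathematical Society*, 261(1259).

Chen, H., Liu, S. and Ma, J. (2025) Orthogonal approximate message passing with optimal spectral initializations for rectangular spiked matrix models. *arXiv:2512.19334*.

Chen, Q., Skerk, R., Barbier, J., Camilli, F., Ma, J. and Zhang, H. (2026) Information-theoretic limits for rectangular spiked matrix models with rotationally invariant noise. *arXiv:2610.16797*.

De Vito, R., Bellio, R., Trippa, L. and Parmigiani, G. (2019) Multi-study factor analysis. *Biometrics*, 75, 337–346.

Doob, J.L. (1959) A relativized Fatou theorem. *Proceedings of the National Academy of Sciences*, 45, 215–222.

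Dudeja, R., Liu, S. and Ma, J. (2024) Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. *arXiv:2405.18081*.

Gavish, M., Leeb, W. and Romanov, E. (2022) Matrix denoising with partial noise statistics: optimal singular value shrinkage of spiked F-matrices. *arXiv:2211.00986*.

Gordon, Y. (1988) On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Mathematics*, 1317, 84–106.

Johnstone, I.M. and Onatski, A. (2020) Testing in high-dimensional spiked models. *Annals of Statistics*, 48, 1231–1254.

Karamikabir, H. and Arashi, M. (2026) Marginal-free nonlinear shrinkage of normal-scores correlation matrices in high-dimensional nonparanormal models. *arXiv:2607.19825*.

Liu, H., Lafferty, J. and Wasserman, L. (2009) The nonparanormal: semiparametric estimation of high dimensional undirected graphs. *Journal of Machine Learning Research*, 10, 2295–2328.

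Liu, Y., Darville, T., Zheng, X. and Li, Q. (2022) Decomposition of variation of mixed variables by a latent mixed Gaussian copula model. *Biometrics*, doi:10.1111/biom.13660.

Miolane, L. (2017) Fundamental limits of low-rank matrix estimation: the non-symmetric case. *arXiv:1702.00473*.

Nadakuditi, R.R. and Silverstein, J.W. (2010) Fundamental limit of sample generalized eigenvalue based detection of signals in noise using relatively few signal-bearing and noise-only samples. *IEEE Journal of Selected Topics in Signal Processing*, 4, 468–480.

Paul, D. (2007) Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica*, 17, 1617–1642.

Rubio, F. and Mestre, X. (2011) Spectral convergence for a general class of random matrices. *Statistics & Probability Letters*, 81, 592–602.

Silverstein, J.W. and Bai, Z.D. (1995) On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis*, 54, 175–192.

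Yoon, C., Kim, M., Jung, S. and Ahn, J. (2026) Joint estimation of high-dimensional spiked covariance matrices via a partially shared subspace. *arXiv:2607.08123*.

Zhang, Y. and Mondelli, M. (2024) Matrix denoising with doubly heteroscedastic noise: fundamental limits and optimal spectral methods. *arXiv:2405.13912*.

## SUPPORTING INFORMATION

### Web Appendix A | Conventions and proof of Proposition 1

Limits of random quantities are in probability, and "whp" means with probability tending to one. Constants $C$ depend on neither $N$ nor $\eta$. We write $A\approx B$ if, for every $\beta>0$ and every sufficiently small fixed $\eta$, $\mathbb P(|A-B|>\beta)\to0$ as $N\to\infty$. Estimators may use independent randomization, and statements about arbitrary estimators are uniform over them.

Condition on the lengths of the score vectors. Then

$$Y=Y_0+\sum_ku_kw_k^T,$$

where $Y_0$ has rows $U_i^T/\sqrt p$. The vector $u_k$ is uniform on the unit sphere of its group's coordinate subspace, and $w_k\sim N(0,\rho_{k,N}I/p)$ with $\rho_{k,N}\to\rho_k$. All these objects are independent, and $\lambda_k=(\theta_k/\rho_k)^{1/2}w_k+o_P(1)$. Whp $\|Y\|\le C$ and $|w_k|\le C$.

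Appendices A–C mainly concern the *one-factor model* $Y=Y_0+uw^T$. Here $u$ lies in a coordinate subspace $E$ of dimension $n$, with $n/N\to\pi=1-\tau$, and $\rho$ is a free parameter.

We use three published results.

**(T1)** (Doob, 1959.) For a finite positive measure $\sigma$ and $\phi\in L^1(\sigma)$, the ratio of the Poisson integrals of $\phi\sigma$ and $\sigma$ at $x+i\eta$ tends to $\phi(x)$ as $\eta\to0$, for $\sigma$-almost every $x$.

**(T2)** (Rubio and Mestre, 2011.) Let $T\succeq0$ have bounded norm and a limiting spectral distribution. Let $\Gamma$ be $N\times n$ standard Gaussian, with $n/N\to\pi$. For $\varepsilon>0$, bilinear forms of

$$\varepsilon(n^{-1}T^{1/2}\Gamma\Gamma^TT^{1/2}+\varepsilon)^{-1}-\ell(T+\ell)^{-1}$$

in bounded deterministic vectors tend to zero, where $\ell>0$ solves $1-\varepsilon/\ell=\lim n^{-1}\operatorname{tr}T(T+\ell)^{-1}$.

**(T3)** (Gordon, 1988.) Fix $c>0$. A closed subset of a unit sphere with Gaussian width at most $(1-c)\sqrt d$ is missed by a uniform random subspace of codimension $d$, with probability tending to one as $d\to\infty$.

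**Lemma 1.** *In the one-factor model, put $v=Y^Tu$. There is a measure $\omega$ such that, for every continuous $\phi$,*

$$u^T\phi(K)u\to\int\phi\,d\nu,\qquad v^T\phi(W)w\to\int\phi\,d\kappa,\qquad w^T\phi(W)w\to\int\phi\,d\omega.$$

*Moreover, $\omega-\gamma^2x\nu\le\rho\underline\mu$. The functions in (6) are bounded and locally Lipschitz in $\rho$, uniformly in $x$ and $\eta$. As $\eta\to0$, $f_\eta\to f$ in $L^1(\nu)$ and $\gamma_\eta\to\gamma$ in $L^2(x\nu)$.*

*Proof of Lemma 1 and Proposition 1.* Let $R=(W-vv^T-z)^{-1}$ and $v_0=Y_0^Tu$. Then $v=v_0+w$, and $(R,v_0)$ is independent of $w$. The Sherman–Morrison formula gives

$$u^T(K-z)^{-1}u=\frac{-1}{z(1+v^TRv)},\qquad (W-z)^{-1}=R-\frac{Rvv^TR}{1+v^TRv}.$$

When $w=0$, the first quantity tends to $m$ by orthogonal invariance. Hence $1+v_0^TRv_0\to-1/(zm)$. Independence gives $w^TRw\to\rho\underline m$ and $v_0^TRw\to0$. Therefore

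$$u^T(K-z)^{-1}u\to\frac m{1-\rho D},\qquad v^T(W-z)^{-1}w\to\frac{-\rho D}{1-\rho D},$$

and $w^T(W-z)^{-1}w$ also has a deterministic limit. This proves the existence of $\nu,\kappa,\omega$ and the three limits, with $\kappa$ possibly signed. The spectral measure of $v$ under $W$ tends to $x\nu$. The limits of $v^Tw$ and $|v|^2$ show that $\kappa$ has mass $\rho$ and that

$$\int x\,d\nu=\int x\,d\mu+\rho.\tag{7}$$

Equation (2) yields $D=-\int m(1+ytm)^{-1}dH$ and

$$-\operatorname{Im}D=\int\frac{\operatorname{Im}m\;dH}{|1+ytm|^2},\qquad \operatorname{Im}(zm)=\int\frac{t\operatorname{Im}m\;dH}{|1+ytm|^2},\qquad y\int\frac{t^2|m|^2\,dH}{|1+ytm|^2}\le1.$$

Consequently,

$$|D|\le\frac1{a\sqrt y},\qquad 0\le\frac{-\operatorname{Im}D}{\operatorname{Im}(zm)}\le\frac1a,\qquad 0\le\frac{y|m|^2\operatorname{Im}(zm)}{\operatorname{Im}m}\le\frac1a.\tag{8}$$

These inequalities show that the functions in (6) are nonnegative, bounded, and locally Lipschitz in $\rho$. Taking imaginary parts of the transforms shows that $f_\eta$ is the ratio of the Poisson integrals of $\mu$ and $\nu$, and that $\gamma_\eta$ is the ratio for $\kappa$ and $x\nu$. Letting $\eta\to0$ gives $\mu\le C\nu$ and $0\le\kappa\le Cx\nu$. The convergence of $f_\eta$ and $\gamma_\eta$ follows from (T1) and bounded convergence.

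Next, $Rw=(W-z)^{-1}\{w+(v^TRw)v\}$. Taking squared norms and limits, with $c=\rho\underline m(z)$, gives

$$\int\frac{\rho\,d\underline\mu}{|x-z|^2}=\int\frac{d\omega-\gamma^2x\,d\nu+|c+\gamma|^2x\,d\nu}{|x-z|^2}.$$

Dropping the last term and inverting the Poisson integral proves $\omega-\gamma^2x\nu\le\rho\underline\mu$.

By (7), $f$ is not $\nu$-almost surely constant, so $\chi>1$. The function

$$\psi(t)=\Big(\int\frac{d\nu}{f+t}\Big)^{-1}-t$$

has $\psi'>0$ by the Cauchy–Schwarz inequality. Its limits at zero and infinity are $1/\chi$ and $\int f\,d\nu=1$. Equation (3) is $\psi(s)=\tau$, which proves Proposition 1(c). ∎

### Web Appendix B | The block of one group

Assume $\tau\chi>1$. Let $A$ be the block of $f_\eta(K)$ on $E$, with eigenvalues $\alpha_1\le\alpha_2\le\cdots$ and first unit eigenvector $\hat e$. Put $\hat u=(\hat e^Tu)\hat e$.

**Lemma 2.** *There is $c_0>0$ with the following properties.*

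*(a) For every sufficiently small $\eta$, $\alpha_2\ge\tau+c_0$ whp. In the full model, $\alpha_{r_g+1}\ge\tau+c_0$ whp.*

*(b) In the one-factor model, $\alpha_1\approx\tau$ and $N^{-1}\sum_{i\ge2}(\alpha_i-\tau)^{-1}\approx1-q$. For continuous functions $\phi=\phi_\eta$ bounded uniformly in $\eta$ on compact sets,*

$$\hat u^T\phi(K)u\approx\int\phi\,\frac{s}{f+s}\,d\nu.\tag{9}$$

*In particular, $|\hat u|^2\approx q$.*

*Proof.* For $t>0$, put

$$S_\mu(t)=\int\frac{d\mu}{f_\eta+t},\qquad S_\nu(t)=\int\frac{d\nu}{f_\eta+t},\qquad\zeta(t)=\frac{\tau}{S_\mu(t)}-t,$$

where $\eta=0$ means that $f$ replaces $f_\eta$. As $\eta\to0$, these functions and their derivatives converge locally uniformly. The function $\zeta$ is concave by Cauchy–Schwarz, with $\zeta(0+)\ge0$ and $\zeta(\infty)=-\infty$.

At $\eta=0$, we have $S_\mu=1-tS_\nu=\psi S_\nu$. Hence

$$1-\frac{\tau S_\nu}{S_\mu}=\frac{\psi-\tau}{\psi}=\frac{\tau-\zeta}{t}.\tag{10}$$

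Thus $\zeta(s)=\tau$ and $\zeta'(s)<0$. We can therefore fix $t_0\in(0,s)$ and $c_0>0$ such that $\zeta'(t_0)<0$ and $\zeta(t_0)>\tau+2c_0$ for all small $\eta$.

(a) Let $\mathcal L$ be the orthogonal complement of all score vectors. Given these vectors, the law of $Y$ is invariant under left rotations of $\mathcal L$. We may thus replace $E'=E\cap\mathcal L$ by an independent uniform subspace of $\mathcal L$, of codimension $\tau N+o(N)$.

By Cauchy–Schwarz, the set of unit vectors $x\in\mathcal L$ with $x^Tf_\eta(K)x\le\tau+c_0$ has squared Gaussian width at most

$$(\tau+c_0+t_0)\operatorname{tr}\{f_\eta(K)+t_0\}^{-1}.$$

Divided by $N$, this tends to $(\tau+c_0+t_0)S_\mu(t_0)<\tau$. By (T3), $E'$ misses the set whp. The Courant–Fischer theorem gives (a).

(b) Fix $z<-1$, and put $B=f_\eta(K)-z$ and $Q=I-uu^T$. Let $\tilde u$ minimize $x^TBx$ over $x\in u+E'$. Then

$$(A-z)^{-1}u=\frac{\tilde u}{u^TB\tilde u},\qquad \tilde u=B^{-1/2}\Pi B^{1/2}u,$$

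where $\Pi$ projects on $(B^{1/2}E')^\perp$. As in (a), we may take $E'$ to be the column span of $Q\Gamma$, with $\Gamma$ an independent $N\times(n-1)$ Gaussian matrix.

Apply (T2) conditionally, with $T=B^{1/2}QB^{1/2}$, and let $\varepsilon\to0$. This is permitted because $B\succeq I$ and $\pi<1$, so the nonzero sample eigenvalues are bounded away from zero whp. In bilinear forms, $\Pi$ may then be replaced by $\ell(T+\ell)^{-1}$, where $\ell S_\mu(\ell-z)=\tau$. With $t=\ell-z$, this equation says $z=\zeta(t)$. By Sherman–Morrison,

$$B^{-1/2}\ell(T+\ell)^{-1}B^{1/2}u=\ell(QB+\ell)^{-1}u=\frac{(B+\ell)^{-1}u}{u^T(B+\ell)^{-1}u}.$$

Lemma 1 now gives

$$u^T\phi(K)(A-z)^{-1}u\to\frac{\int\phi\,(f_\eta+t)^{-1}d\nu}{1-\tau S_\nu(t)/S_\mu(t)},\qquad z=\zeta(t).\tag{11}$$

The left side is the Stieltjes transform of a signed measure on the eigenvalues of $A$, with bounded support and variation. These measures therefore converge weakly. The map $\zeta$ is an analytic bijection from $(t_0,\infty)$ to $(-\infty,\zeta(t_0))$. So the right side continues meromorphically along the latter interval and is real there. By Stieltjes inversion, the limiting measure on that interval consists of atoms at the poles.

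By (10), at $\eta=0$ the denominator has a simple zero at $t=s$. This produces an atom at $\tau$ whose mass is the right side of (9). For small $\eta$ the simple zero persists, and the location and mass of the atom change by $o(1)$ as $\eta\to0$. For $\phi=1$, the mass is close to $q>0$, so $A$ has an eigenvalue near $\tau$. By (a), it is the only one below $\tau+c_0$. This proves $\alpha_1\approx\tau$ and (9).

Finally, apply (11) with $w=0$ and $\phi=1$, keeping the function $f_\eta$. Now $\mu$ replaces $\nu$ and $u$ is independent of $K$, so $N^{-1}\operatorname{tr}(A-z)^{-1}\to S_\mu(t)$. A finite-rank change of $K$ does not affect this limit, as polynomial approximation of $f_\eta$ shows. By (a), the identity for the limiting spectral distribution continues analytically to $z=\tau$. At $\eta=0$ its value there is $S_\mu(s)=1-q$. ∎

### Web Appendix C | Optimality in the one-factor model

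In this appendix $O$ is uniform. The density $p_0$ of $Y_0$ is then invariant under left and right rotations.

**Lemma 3.** *For all $C,\varepsilon>0$ there is $\delta>0$, independent of $N$, with the following property. Suppose that $Y,Y'$ have the same singular values, that $Y,Y',u,u',w$ have norms at most $C$, and that $\|Y-Y'\|+|u-u'|\le\delta$. Then*

$$|\log p_0(Y-uw^T)-\log p_0(Y'-u'w^T)|\le\varepsilon N.$$

*Proof.* Put $M=Y-uw^T$ and $M'=Y'-u'w^T$. Let $x,x'\in[0,C_1]^p$ list the eigenvalues of $M^TM$ and $M'^TM'$ in decreasing order. Up to a constant, $\log p_0(M)$ equals

$$\Phi(x)=\log\mathbb E_O\exp\{-\tfrac p2\operatorname{tr}(O\Sigma_0^{-1}O^T\operatorname{diag}x)\}.$$

This function is smooth, convex, and symmetric, with partial derivatives in $[-p/(2a),0]$. Convexity and symmetry imply that its partial derivatives are ordered like the coordinates. Summation by parts along the segment from $x$ to $x'$ gives

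$$|\Phi(x')-\Phi(x)|\le\frac pa\max_l\Big|\sum_{i\le l}(x_i'-x_i)\Big|.$$

Since $\sum_{i\le l}x_i=\min_{t\in[0,C_1]}\{lt+\sum_i(x_i-t)_+\}$, the maximum is at most $\sup_t|\Omega(t)|$, where

$$\Omega(t)=\sum_i(x_i'-t)_+-\sum_i(x_i-t)_+.$$

This is an integral of Krein's spectral shift function. By interlacing, the singular value counting functions of $M$ and $M'$ each differ from that of $Y$ by at most one. Thus $\Omega$ is 2-Lipschitz and vanishes at $C_1$. Its moments are

$$\int_0^{C_1}t^{j-2}\,\Omega(t)\,dt=\frac{\operatorname{tr}(M'^TM')^j-\operatorname{tr}(M^TM)^j}{j(j-1)},\qquad j\ge2.$$

Expand both traces. The terms containing only $Y$ or only $Y'$ cancel, and every other term contains a rank-one factor. So each moment is at most $C_j\delta$ in absolute value, with $C_j$ independent of $N$.

The 2-Lipschitz functions vanishing at $C_1$ form a compact set in the uniform norm, and only the zero function has all moments zero. Hence $\sup|\Omega|\to0$ uniformly as $\delta\to0$. ∎

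We apply Lemma 3 through the following construction. Partition $[0,C^2]$ into consecutive intervals $J_1,J_2,\dots$ of length at most $\delta^2/16$, whose interior endpoints are not atoms of $\nu$ or $\omega$. Obtain $\bar Y$ from $Y$ by rounding each squared singular value down to the left endpoint of its interval. Let $\mathcal G$ be the group of orthogonal pairs $(O_L,O_R)$ with $O_L\bar YO_R^T=\bar Y$.

This group acts by arbitrary separate orthogonal maps on the spectral subspaces of $K$ and $W$ for $J_1$. For each later interval, it acts by an arbitrary matched pair of orthogonal maps. Every element satisfies $\|O_L^TYO_R-Y\|\le\delta/2$. Hence, if $|u'-u|\le\delta/2$ and $|w|\le C$,

$$p_0\{Y-O_Lu'(O_Rw)^T\}\ge e^{-\varepsilon N}p_0(Y-uw^T).\tag{12}$$

**Lemma 4.** *If $\tau\chi>1$, every estimator $e=e(Y)$ with $|e|\le1$ satisfies $e^T(u-\hat u)\approx0$.*

*Proof.* Fix $\beta>0$. We choose $\varepsilon$ small in terms of $\beta$ at the end.

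*Step 1: an upper bound on the likelihood.* Let $\sigma$ and $\sigma_E$ be the uniform laws on the unit spheres of $\mathbb R^N$ and $E$. Put

$$L(u,Y)=\mathbb E_w\,p_0(Y-uw^T),\qquad\bar L(Y)=\int L(u,Y)\,d\sigma(u).$$

Define $L_C$ like $L$, with the indicator of $|w|\le C$ inserted. The pair $(u,Y)$ has density $L$ with respect to $\sigma_E\otimes dY$. Let $\mathcal I=\int\log f\,d\mu$, the Kullback–Leibler divergence of $\mu$ from $\nu$, which is finite.

Call the numbers $|1_{J_j}(K)u|^2$ the masses of $u$. They converge to $\nu(J_j)$. Every unit vector whose masses are close enough to those of $u$ has the form $O_Lu'$ with $|u'-u|\le\delta/2$. By (12) and the rotation invariance of $w$, its likelihood $L$ is at least $e^{-\varepsilon N}L_C(u,Y)$.

Under $\sigma$, the masses are Dirichlet with parameters $N_j/2$, where $N_j$ counts the eigenvalues in $J_j$ and empty intervals are omitted. Since $N_j/N\to\mu(J_j)$, Stirling's formula shows that the vectors just described have $\sigma$-measure at least

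$$\exp\Big\{-\frac N2\sum_j\mu(J_j)\log\frac{\mu(J_j)}{\nu(J_j)}-o_P(N)\Big\}\ge e^{-N\mathcal I/2-o_P(N)}.$$

Consequently, whp,

$$L_C(u,Y)\le\bar L(Y)\,e^{N(\mathcal I/2+2\varepsilon)}.\tag{13}$$

*Step 2: a change of measure.* Put $c_\eta=\eta+\|f_\eta-f\|_{L^1(\nu)}^{1/2}$ and $\varphi=f_\eta+c_\eta$. As $\eta\to0$, we have $\int\varphi\,d\nu\to1$ and $\int\log\varphi\,d\mu\ge\mathcal I-Cc_\eta$. The angular Gaussian density

$$\vartheta(u,Y)=\det\varphi(K)^{1/2}\{u^T\varphi(K)u\}^{-N/2}$$

integrates to one against $\sigma$. By Lemma 1, it is at least $e^{N(\mathcal I/2-\varepsilon)}$ whp when $\eta$ is small.

Rotation invariance shows that $\int\bar L(Y)\vartheta(u,Y)\,dY$ does not depend on $u$, so it equals one. Thus $\bar L\vartheta$ is the density of a probability measure $\mathbb Q$ with respect to $\sigma_E\otimes dY$. By (13), uniformly over events $\mathcal A$ concerning $(u,Y)$,

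$$\mathbb P(\mathcal A)\le e^{3\varepsilon N}\mathbb Q(\mathcal A)+o(1).\tag{14}$$

*Step 3: the posterior under $\mathbb Q$.* Write $u=u_1\hat e+\xi$, so that $\xi=u-\hat u$. Let $B$ be $A-\tau$ restricted to $E\cap\hat e^\perp$. Given $Y$, the $\mathbb Q$-density of $\xi$ on the unit ball is proportional to $|u_1|^{-1}V^{-N/2}$, where

$$V=u^T\varphi(K)u=\tau+\xi^TB\xi+(\alpha_1-\tau)u_1^2+c_\eta.$$

For small $\eta$, Lemmas 1 and 2 show that, whp under $\mathbb P$,

$$B\succeq c_0I,\quad \frac{\operatorname{tr}B^{-1}}N\le1-\frac q2,\quad|\alpha_1-\tau|+c_\eta\le\varepsilon,\quad|V-1|\le\varepsilon,\quad u_1^2\ge\frac q2.$$

Let $\mathcal A$ be the event that these conditions hold and $|e^T\xi|>\beta$. Fix $Y$ satisfying the first three conditions.

A uniform point of the ellipsoid $\mathcal E=\{\xi:\xi^TB\xi\le\pi\}$ has mean squared length $\pi\operatorname{tr}B^{-1}/(n+1)\le1-q/3$ for large $N$. By Markov's inequality, a fraction at least $q/3$ of $\mathcal E$ lies in the unit ball. Since $\tau+\pi=1$, the normalizing integral of the posterior is at least

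$$(q/3)(1+\varepsilon)^{-N/2}\operatorname{vol}\mathcal E.$$

On $\mathcal A$, the unnormalized density is at most $C(1-\varepsilon)^{-N/2}$, and $\xi^TB\xi\le\pi+2\varepsilon$. This larger ellipsoid has volume at most $(1+2\varepsilon/\pi)^{n/2}\operatorname{vol}\mathcal E$. By the usual bound for caps of a ball, the fraction of it with $|e^T\xi|>\beta$ is at most

$$2\exp\Big\{-\frac{(n-1)c_0\beta^2}{2(\pi+2\varepsilon)}\Big\}.$$

For $\varepsilon\le\pi/4$ and large $N$, it follows that $\mathbb Q(\mathcal A)\le C\exp\{N(C\varepsilon-c_0\beta^2/4)\}$. Choose $\varepsilon$ so that $(C+3)\varepsilon<c_0\beta^2/4$. Then (14) gives $\mathbb P(\mathcal A)\to0$. ∎

**Lemma 5.** *Put $r=w-Y^T\gamma_\eta(K)u$. Every $e=e(Y,u)$ with $|e|\le1$ satisfies $e^Tr\approx0$.*

*Proof.* Fix $\beta>0$, take $\varepsilon<\beta^2/(4\rho y)$, and take $\eta$ so small that $\int(\gamma-\gamma_\eta)^2x\,d\nu\le\beta^2$. Note that $r=w-\gamma_\eta(W)v$. By Lemma 1, the limiting spectral measure of $r$ under $W$ is at most

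$$\rho\underline\mu+(\gamma-\gamma_\eta)^2x\nu.\tag{15}$$

Let $\Pi$ project on the span of the orthogonal vectors $\bar v_j=1_{J_j}(W)\bar Y^Tu$, $j\ge2$, and put $\tilde r=(I-\Pi)w$. Each $\bar v_j$ equals $\phi_j(W)v$, where $\phi_j$ is continuous on $J_j$ and zero elsewhere. If $\nu(J_j)>0$, Lemma 1 and Cauchy–Schwarz give

$$\frac{(r^T\bar v_j)^2}{|\bar v_j|^2}\le\int_{J_j}(\gamma-\gamma_\eta)^2x\,d\nu+o_P(1).$$

If $\nu(J_j)=0$ and $j\ge2$, then (15) gives $J_j$ no mass. Hence $|\Pi r|\le\beta+o_P(1)$.

Since $\gamma_\eta$ is continuous, we can decrease $\delta$ so that $|(I-\Pi)\gamma_\eta(W)v|\le\beta$. Then $|r-\tilde r|\le3\beta$ whp. Let $\tilde r_j=1_{J_j}(W)\tilde r$, and let $d_j$ be the rank of $(I-\Pi)1_{J_j}(W)$. Because $d_j/p\to\underline\mu(J_j)$, (15) implies that, whp,

$$\sum_j\{|\tilde r_j|-(\rho d_j/p)^{1/2}\}_+^2\le(5\beta)^2.\tag{16}$$

Condition on $(Y,u)$, and consider the subgroup of $\mathcal G$ with $O_Lu=u$. A uniform element fixes $\Pi w$ and sends the $\tilde r_j$ to independent uniform points on their spheres, so it preserves (16). By (12), the posterior density of $w$ on $\{|w|\le C\}$ is at most $e^{\varepsilon N}$ times its average over this subgroup.

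Truncate each $\tilde r_j$ to length $(\rho d_j/p)^{1/2}$. Under (16), this changes $e^T\tilde r$ by at most $5\beta$. After the random rotation, the truncated inner product is sub-Gaussian with variance proxy $\rho/p$. Therefore

$$\mathbb P(|e^Tr|>9\beta)\le2\exp\{\varepsilon N-p\beta^2/(2\rho)\}+o(1)\to0.\qquad∎$$

If $\tau\chi>1$, define $b=Y^T\gamma_\eta(K)\hat u$. If $\chi<\infty$ and $0\le\tau\le1/\chi$, set $\hat u=0$ and $b=0$.

**Lemma 6.** *We have $|\hat u|^2\approx q$ and $|b|^2\approx b^Tw\approx\rho\tilde q$. For estimated projections $P$ of rank bounded in $N$, on the appropriate spaces,*

$$P(u-\hat u)\approx0,\qquad P(w-b)\approx0.$$

*The bound on the rank may depend on $\eta$.*

*Proof.* Suppose first that $\tau\chi>1$. For an estimator $e$ of bounded norm, Lemmas 4 and 5 give

$$e^T(w-b)=e^Tr+\{\gamma_\eta(K)Ye\}^T(u-\hat u)\approx0.$$

A union bound over a $1/2$-net of the unit sphere in the range of $P$ gives the statements on projections.

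The vectors $\hat u$ and $b$ are bounded scalar multiples of functions of $Y$. Hence $b^Tw\approx|b|^2$. With $\phi(x)=x\gamma_\eta(x)^2$, Lemma 4 and (9) give

$$|b|^2=\hat u^T\phi(K)\hat u\approx\hat u^T\phi(K)u\approx\rho\tilde q.$$

Now suppose that $\tau\le1/\chi$. Take $\tau'\in(1/\chi,1)$, and consider the model with the same $\rho,y,H$ and a smaller subspace of relative dimension $1-\tau'$. An independent uniform rotation of $E$ turns this model into the original one. Every estimator in the original model thus gives a randomized estimator in the new one, with the same accuracy.

By the first part, $|Pu|^2\le q(\tau')+o_P(1)$ and $|Pw|^2\le\rho\tilde q(\tau')+o_P(1)$. As $\tau'\downarrow1/\chi$, we have $s\downarrow0$. Since $\chi<\infty$ forces $f>0$ $\nu$-almost everywhere, both bounds tend to zero. ∎

### Web Appendix D | Proofs of Theorems 1 and 2

Rotating the variables rotates the loadings and the output of Algorithm 1 in the same way. By (C3), the laws of all losses and angles are therefore independent of $O$, and we may take $O$ uniform.

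For each $k\in g$, define $\hat e_k,\hat u_k,b_k$ from the one-factor matrix $Y^{(k)}=Y_0+u_kw_k^T$, with Gram matrix $K^{(k)}$. The remaining terms of $Y$ are independent of this model. Thus Lemma 6 applies to every estimator based on $Y$.

*The subspaces of Algorithm 1.* Let $k$ satisfy (5). For every polynomial $\phi$,

$$\phi(K)\hat e_k-\phi(K^{(k)})\hat e_k\to0,\qquad Y^T\phi(K)\hat e_k-Y^{(k)T}\phi(K^{(k)})\hat e_k\to0.$$

Indeed, each term in either difference contains an inner product of $u_l$ or $w_l$, $l\ne k$, with an independent bounded vector. Polynomial approximation extends these limits to continuous $\phi$.

At the grid point nearest to $\rho_k$, Lemma 1 shows that $\hat f$ and $\hat\gamma$ differ from $f_\eta$ and $\gamma_\eta$ by $O(\eta)+o_P(1)$, uniformly on $[0,C^2]$. By Lemma 2, the block $\hat A$ used there satisfies $(\hat A-\tau)\hat e_k\approx0$, and whp it has at most $r_g$ eigenvalues below $\tau+c_0/2$. So $\hat e_k$ is approximately in the span of the eigenvectors computed at this grid point. Therefore

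$$\operatorname{dist}(\hat u_k,\mathcal U)\approx0,\qquad Pb_k\approx b_k,\tag{17}$$

where $P$ now projects on $\mathcal V$. These statements are trivial when (5) fails. Together with $\hat u_k^Tu_k=|\hat u_k|^2$ and Lemma 6, they prove Theorem 2(a).

For $l\ne k$, independence gives $b_k^Tw_l\to0$. If also $l\in g$, then (17) and Lemma 6 give

$$b_k^Tb_l\approx b_k^TPb_l\approx b_k^TPw_l\approx b_k^Tw_l\to0.$$

Put $\tilde b_k=(\theta_k/\rho_k)^{1/2}b_k$ and $\Sigma^*=\sum_{k\in g}\tilde b_k\tilde b_k^T$. We have shown that

$$\|\Sigma^*\|_F^2\approx\langle\Sigma^*,\Sigma_g\rangle\approx\sum_{k\in g}\theta_k^2\tilde q_k^{\,2},\qquad\langle\Sigma^*,\Sigma_{g'}\rangle\to0.\tag{18}$$

Also, $\|\Sigma_g\|_F^2\to\sum_{k\in g}\theta_k^2$. These conclusions hold whether or not the $o(N)$ subjects of Step 1 are set aside.

*Proof of Theorem 1.* Set no subjects aside. Part (a) follows from Lemma 6 and $|Pw_k|\le|b_k|+|P(w_k-b_k)|$ for any estimated projection $P$, and likewise for $u_k$.

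For (b), we may assume that $\widehat\Sigma$ is symmetric and that $\|\widehat\Sigma\|_F\le C$, since a larger norm gives a loss above $\mathcal R_g$ whp. Keeping its $d$ eigenvalues of largest modulus changes it by at most $C/\sqrt d$ in operator norm. Apply Lemma 6 to the corresponding eigenspace and let $d$ grow. This gives $\langle\widehat\Sigma,\Sigma_g\rangle\approx\langle\widehat\Sigma,\Sigma^*\rangle$. By (18),

$$\|\widehat\Sigma-\Sigma_g\|_F^2\approx\|\widehat\Sigma-\Sigma^*\|_F^2+\|\Sigma_g\|_F^2-\|\Sigma^*\|_F^2\approx\|\widehat\Sigma-\Sigma^*\|_F^2+\mathcal R_g.$$

The left side does not depend on $\eta$, so (b) follows. ∎

*Proof of Theorem 2(b).* Put $T=\Sigma_g-\Sigma_{g'}$ and $B=(PTP)_+$. Given the parameters, $P$ is independent of the subjects set aside and has bounded rank. The law of large numbers gives $\|\widehat\Sigma_g-B\|_F\to0$.

Since $\langle B,\Sigma_g\rangle\ge\langle B,T\rangle=\|B\|_F^2$,

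$$\|B-\Sigma_g\|_F^2\le\|\Sigma_g\|_F^2-\|B\|_F^2.$$

Every $M\succeq0$ with $M=PMP$ satisfies

$$\|B\|_F^2\ge2\langle M,B\rangle-\|M\|_F^2\ge2\langle M,T\rangle-\|M\|_F^2.$$

Take $M=P\Sigma^*P$. By (17) and (18), the right side is $\approx\sum_{k\in g}\theta_k^2\tilde q_k^{\,2}$, which proves the claim. ∎

### Web Appendix E | Proofs of Theorem 3 and Proposition 2

*Proof of Theorem 3.* Condition on the loadings. The latent variances tend to one uniformly, because $\max_j\lambda_{kj}^2=O_P(\log p/p)$. Standardizing the columns therefore changes $Y$ and the population covariance matrices by $o_P(1)$ in operator norm.

Consider a batch of size $n\ge N^{7/8}$ with latent correlation matrix $R$, where $\|R\|\le C$ whp. Let $\xi_j\in\mathbb R^n$ be the normal scores of column $j$ minus the standardized latent column, centered to have sum zero. Put $\Xi=(\xi_1,\dots,\xi_p)$.

The length $|\xi_j|$ is at most the distance between a sorted standard normal sample and its expectation. This distance is a 1-Lipschitz function of the sample. Its second moment is at most $n$ times the expected squared quadratic Wasserstein distance between the empirical and normal laws, hence $O(\log\log n)$ (Bobkov and Ledoux, 2019, Section 6). Gaussian concentration then gives $\mathbb E|\xi_j|^4\le C(\log\log n)^2$.

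The coordinates of $\xi_j$ are exchangeable and sum to zero, so

$$\|\mathbb E\xi_j\xi_j^T\|_F^2=\frac{(\mathbb E|\xi_j|^2)^2}{n-1}.$$

Expanding the entries of $\xi_j\xi_j^T$ in Hermite polynomials, as in Gebelein's inequality, gives

$$\mathbb E(\xi_j^T\xi_l)^2\le\|\mathbb E\xi_j\xi_j^T\|_F^2+|R_{jl}|\,\mathbb E|\xi_j|^4.$$

Since $\sum_{j,l}|R_{jl}|\le p^{3/2}\|R\|$,

$$\mathbb E\|\Xi\|^4\le\sum_{j,l}\mathbb E(\xi_j^T\xi_l)^2\le C\Big(\frac{p^2}n+p^{3/2}\Big)(\log\log n)^2=o(n^2).$$

Thus $\|\Xi\|=o_P(\sqrt n)$.

The orthonormal contrasts of a latent batch again follow the latent model in (1), with one subject fewer. The rank-based algorithm therefore uses a matrix within $o_P(1)$, in operator norm, of a matrix $Y$ from that model. For fixed $\eta$, the proof of (17) uses only continuity and the eigenvalue gap in Lemma 2, so it tolerates this error. Statement (18) concerns only latent quantities and holds for every $O$.

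Ranks are computed separately in each batch, so $P$ remains independent of the subjects set aside, given the parameters. Their standardized latent matrices, multiplied by $P$, have norm $O_P(\sqrt n)$. The bound on $\Xi$ thus gives $\|P\Delta P-PTP\|_F\to0$. The proof of Theorem 2(b) now applies. ∎

*Proof of Proposition 2.* (a) If $\chi=\infty$, there is nothing to prove. Otherwise, expanding (2) at infinity shows that $\mu$ has variance $y\int t^2dH$. By (7) and Cauchy–Schwarz,

$$\rho^2\le(\chi-1)\,y\int t^2\,dH.$$

Substitute $\rho=\theta_k\pi_gy$, and note that $p/n_g+p/(N-n_g)\to1/\{y\pi_g(1-\pi_g)\}$. The assumption then gives $\chi-1>\pi_g/(1-\pi_g)$, which is (5).

(b) Group $g$ alone corresponds to $\tau=0$, with $y$ replaced by $y_g=\pi_gy$ and $\rho=\theta_ky_g$. In this model,

$$|\rho D|=\theta_k\Big|\int\frac{dH(t)}{t+1/(y_gm)}\Big|\le\theta_kM_H<1.$$

By (6) and (8), $f\ge(1-\theta_kM_H)^2/(1+\rho/a)$ $\nu$-almost everywhere, so $\chi<\infty$. Lemma 6 applies with $\tau=0$ and $b=0$, and the group's other factors act as independent randomization. Hence $e^T\lambda_k\to0$. ∎
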